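\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Maximal Inequalities and Exact Continuity Criteria under General Monotone Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given any tail bound for block sums that is non-decreasing in the length of the block, we find the best maximal inequality it implies, up to absolute constants in the level and in the probability. The answer is a variational formula. It gives a necessary and sufficient condition for the maximal Bernstein-type inequality of Kevei and Mason, and a necessary and sufficient form of Kolmogorov's continuity theorem on $[0,1]$ for such bounds. For three classical families of bounds we reduce these conditions to explicit tests.

\textit{AMS Subject Classification:} MSC 60E15; MSC 60G17; MSC 60G10.
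\end{abstract}

\section{Introduction}

Consider real random variables $X_1,X_2,\ldots$ with arbitrary dependence. For $1\le k\le l$ write $S(k,l)=X_k+\dots+X_l$ and $M(k,l)=\max_{k\le i\le l}|S(k,i)|$. Often all that is known about them is a tail bound for the block sums, such as the Bernstein-type inequality
\begin{equation}\label{bern}
P\{|S(m+1,m+n)|>t\}\le Ae^{-aI(n,t)},\qquad I(n,t)=\frac{t^2}{n+g_n(t)},
\end{equation}
for all $m\ge0$, $n\ge1$ and $t>0$. Throughout, $g_n(t)\ge0$ is non-decreasing in both $n$ and $t$.

Building on M\'oricz, Serfling and Stout \cite{MSS} and on their own paper \cite{KM1}, Kevei and Mason \cite{KM2} proved the following.

\begin{thm}\label{T1}
Suppose that for each $0<\rho<1$
\begin{equation}\label{growth}
\lim_{n\to\infty}\inf\Big\{\frac{t^2}{g_n(t)\log t}:g_n(t)>\rho n\Big\}=\infty .
\end{equation}
Then for all $A>0$ and $0<c<a$ there is a constant $C$ such that \eqref{bern} implies, for all $m\ge0$, $n\ge1$ and $t>0$,
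\begin{equation}\label{maxbern}
P\{M(m+1,m+n)>t\}\le Ce^{-cI(n,t)}.
\end{equation}
\end{thm}

Results of this kind give sufficient conditions, and leave open how much a tail bound really says about the path. Two examples illustrate the question.\medskip

\noindent\textbf{Example 1.} Let $g_n(t)=b_nt$. The inequalities of Adamczak \cite{Ad} and of Merlev\`ede, Peligrad and Rio \cite{MPR} are essentially of this form, with $b_n$ of order $\log n$ and $(\log n)^2$. Condition \eqref{growth} says that $b_n^2\log n=o(n)$. Which sequences $b_n$ actually give \eqref{maxbern}?\smallskip

\noindent\textbf{Example 2.} Suppose that a process $\xi$ on $[0,1]$ satisfies
\begin{equation}\label{KS}
P\{|\xi(s+h)-\xi(s)|>\sigma(h)\}\le q(h)
\end{equation}
with non-decreasing $\sigma$ and $q$. The Kolmogorov--Slutsky theorem \cite[Chapter 4]{CL} provides a continuous version when $\sum\sigma(2^{-j})<\infty$ and $\sum2^jq(2^{-j})<\infty$. Which pairs $\sigma,q$ actually force continuity?\medskip

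We answer these questions for an arbitrary \emph{monotone tail bound}, that is, a function $\Psi(h,y)\in[0,1]$ that is non-decreasing in the lag $h$ and non-increasing in $y>0$. For sequences the hypothesis is
\begin{equation}\label{hyp}
P\{|S(m+1,m+h)|>y\}\le\Psi(h,y)\qquad\text{for all }m\ge0,\ h\ge1,\ y>0.
\end{equation}
Monotonicity in $h$ is a real assumption. Monotonicity in $y$ is not, since a bound can be replaced by its infimum over smaller levels.

We need a definition. The letters $h,k,u,v,r,R$ in it denote \emph{scales}, meaning numbers $2^j$ with $j\in\mathbb Z$. Fix a level $t>0$. A \emph{weight} is a finite measure $w$ carried by finitely many points $(h,y)$, where $h$ is a scale and $0<y\le t$. Its \emph{cost} is $\int\Psi\,dw$. Put $w_h(z)=w(\{h\}\times(0,z))$. For $0\le z\le t$ define
\begin{align}
\phi_h(z)&=h\,w_h(z)+\inf_{0\le x\le z}\{\phi_{h/2}(x)+\phi_{h/2}(z-x)\},\label{phi}\\
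e_h&=\sup_{0\le z\le t}\Big\{z-\phi_h(z)-h\sum_{k>h}w_k(z)\Big\},\label{e}
\end{align}
starting from $\phi_h=0$ below the smallest lag of $w$.

A \emph{box} is a triple $(u,v,y)$ with $u\le v$ and \emph{height} $y>0$. It is \emph{available} if $u=v$ or $u\,w(\{(v,y)\})\ge y$. We say that $w$ \emph{controls} a range of scales \emph{at level} $t$ if there are finitely many available boxes, of total height at most $t/2$, such that each $h$ in the range with $e_h>0$ satisfies $u\le h\le v$ and $e_h\le y$ for one of them. Finally, let
\begin{equation}\label{Theta}
\Theta(n,t)=\frac nt\,\inf\int\Psi\,dw,
\end{equation}
the infimum being over weights with lags in $[1,n]$ that control $[1,n]$ at level $t$.

One may read $w$ as a list of charges for increments that exceed $y$ at lag $h$. Then $\phi_h(z)$ is the least charge for descending by $z$ in time $h$, and $e_h$ is the height that a peak can gain for free at distance about $h$ from its summit. A box stops these gains from accumulating over consecutive scales. The notion of control does not involve $\Psi$.

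Our main result says that $\Theta$ is the worst-case tail of the maximum, up to absolute constants.

\begin{thm}\label{T2}
There is an absolute constant $0<c_0<1$ such that the following holds for every monotone tail bound $\Psi$, every $n\ge1$ and every $t>0$.

(a) Every sequence satisfying \eqref{hyp} obeys, for all $m\ge0$,
\[
P\{M(m+1,m+n)>32t\}\le512\,\Theta(n,t).
\]

(b) Some bounded, strictly stationary, mean zero sequence satisfies \eqref{hyp} and
\[
P\{M(1,n)>c_0t\}\ge c_0\min\{1,\Theta(n,t)\}.
\]
\end{thm}

For a simple instance, choose $y_j>0$ for $1\le2^j\le n$ and let $t=2\sum y_j$. Put mass $t$ at $(1,y_0)$ and mass $2^{1-j}y_{j-1}$ at $(2^j,y_j)$, $j\ge1$. Induction gives $\phi_{2^j}(z)\ge z-y_j$, and so
\[
P\Big\{M(1,n)>64\sum_jy_j\Big\}\le1024\max_j\,n2^{-j}\Psi(2^j,y_j).
\]
The usual dyadic chaining bound has a sum in place of this maximum.

Although Theorem \ref{T2} changes the level by a constant factor, it decides when \eqref{maxbern} holds with $c$ arbitrarily close to $a$. Let $\Theta_{A,a}$ be \eqref{Theta} for $\Psi(h,y)=\min\{1,A\inf_{0<z\le y}e^{-aI(h,z)}\}$.

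\begin{thm}\label{T3}
The conclusion of Theorem \ref{T1} holds if and only if, for all $A,a>0$,
\begin{equation}\label{crit}
\lim_{L\to\infty}\sup\{\Theta_{A,a}(n,t):I(n,t)\ge L\}=0,
\end{equation}
where an empty supremum is $0$.
\end{thm}

Now let $\Psi$ be defined for real lags $0<h\le1$. We say that it \emph{forces continuity} if every real process $\xi$ on $[0,1]$ with $P\{|\xi(s+h)-\xi(s)|>y\}\le\Psi(h,y)$ for all $s,h,y$ has a continuous version.

\begin{thm}\label{T4}
A monotone tail bound $\Psi$ forces continuity if and only if both of the following hold.

(i) $\liminf_{h\downarrow0}\Psi(h,y)/h=0$ for every $y>0$.

(ii) For every $t>0$ there is a $C_t<\infty$ such that each range $[r,1]$ is controlled at level $t$ by a weight with lags at most $1$ and cost at most $C_t$.
\end{thm}

Section 4 makes these criteria explicit in three cases.
\begin{itemize}
\item In Example 1, with $b_n>0$ non-decreasing and $b_n/n$ non-increasing, the condition is $\sum_{k\le n}b_k/k=O(\sqrt n+b_n)$.
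\item In Example 2, with $\sigma,q>0$ and $\sigma(h)/h$ non-increasing, we obtain an exact series test. It shows that neither Kolmogorov--Slutsky series has to converge.
\item If $\Psi$ decays faster than $1/y$ in the uniform sense \eqref{light}, it forces continuity exactly when there are summable positive sequences $h_i,y_i$ with $\Psi(h_i,y_i)\le\sum_{j>i}h_j$.
\end{itemize}

The closest earlier sharpness results that we know concern moments. Hahn and Klass \cite{HK} found best possible continuity conditions under second moment bounds. Talagrand \cite{Ta} studied boundedness under Orlicz norm bounds on general metric spaces. There the increments at all lags are measured in a single norm, while here the shape of the tail may change arbitrarily with the lag.

Several of our tools are borrowed. The use of rearrangement for such problems is due to Garsia and Rodemich \cite{GR}, and randomly translated peaks are the traditional counterexamples. Condition (i) is Dobrushin's condition for the absence of jumps \cite{Do}. We also use systematic sampling \cite{Ma} and a primal--dual rounding argument of a type known for interval covering \cite{CGK}.

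\section{Proof of Theorem \ref{T2}}

A \emph{profile} is a non-increasing function $F:(0,\infty)\to[0,\infty)$. Let $L_F(h,y)$ be the Lebesgue measure of $\{x>0:F(x)-F(x+h)>y\}$. Sums over $h$ and $k$ in this section run over scales.

\begin{lem}\label{L1}
Let $r\le R$ be scales and let $w$ control $[r,R]$ at level $t$. If $F$ is a profile with $F(r)=t$ and $F(2R)=0$, then
\[
W:=\int L_F(2k,y)\,w(dk,dy)\ge t/8 .
\]
\end{lem}

\begin{proof}
Put $Y_h=F(h)-F(2h)$. Summing over $r\le h\le R$ and using \eqref{e},
\begin{equation}\label{three}
t=\sum_hY_h\le\sum_h\phi_h(Y_h)+\sum_hh\sum_{k>h}w_k(Y_h)+\sum_h\min(Y_h,e_h).
\end{equation}
Iterating \eqref{phi} bounds the first sum by
\[
\int k\,\#\{i\ge1:F(ik)-F(ik+k)>y\}\,w(dk,dy).
\]
For each $i$ counted here, every $x\in(ik-k,ik]$ has $F(x)-F(x+2k)>y$. So the first sum is at most $W$.

Next, if $h\le k$ and $F(h)-F(2k)>y$, then $h\le L_F(2k,y)$. Hence $\sum_{h<k}h1\{Y_h>y\}\le2L_F(2k,y)$, and the second sum is at most $2W$.

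For a box $(u,v,y)$ we have
\[
\sum_{u\le h\le v}\min(Y_h,y)\le y+y\,\#\{u\le h<v:F(h)-F(2v)>y\},
\]
because the terms not counted on the right add up to at most $y$. The count is $0$ if $u=v$, and is at most $L_F(2v,y)/u$ by the preceding observation. For an available box the right side is therefore at most $y+w(\{(v,y)\})L_F(2v,y)$. After discarding redundant boxes, the pairs $(v,y)$ are distinct. Thus the third sum in \eqref{three} is at most $t/2+W$, and $t\le t/2+4W$.
\end{proof}

The next lemma is due to Garsia and Rodemich \cite{GR}. We include its short proof.

\begin{lem}\label{L2}
Let $K\ge1$ be an integer and $y>0$. Sorting a finite real sequence $(f_i)$ does not increase the number of pairs $i<j\le i+K$ with $|f_i-f_j|>y$.
\end{lem}

\begin{proof}
Call two entries close if their positions differ by at most $K$ and their values by at most $y$. We show that sorting maximizes the number of close pairs. Delete a smallest entry, at position $p$ say, and let $d$ be the number of other entries within $y$ of it. If the entries at $p-i$ and $p+K+1-i$, where $1\le i\le K$, were both close to it, they now become close to each other. So the number of close pairs falls by at most $\min(K,d)$, with equality for a sorted sequence. The claim follows by induction on the length.
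\end{proof}

Put $S_i=S(1,i)$, and $S_i=0$ for $i\le0$. Call an interval $J\subset\{0,\dots,n\}$ an \emph{$r$-swing} if, for some real $\ell$, at least $r$ indices $i\in J$ have $S_i\le\ell$ and at least $r$ have $S_i\ge\ell+32t$. Let $N_r$ be the largest number of disjoint $r$-swings.

\begin{lem}\label{L3}
Assume \eqref{hyp} for blocks within $\{1,\dots,n\}$. Let $r\in[1,n]$ be a scale. If $w$ has lags in $[1,n]$ and controls $[r,n]$ at level $t$, then $EN_r\le512(n/t)\int\Psi\,dw$.
\end{lem}

\begin{proof}
Let $R$ be the largest scale not exceeding $n$. Fix an $r$-swing $J$ and its $\ell$, and put $s_i=(S_i-\ell)/8$. Let
\[
H=\{i\in J:s_i>3t\},\qquad H'=\{i\in J:s_i<t\}.
\]
Replacing $s_i$ by $4t-s_i$ if necessary, we may assume $|H|\le|H'|$. Let $F_J(x)$ be the $\lceil x\rceil$-th largest of the numbers $\min\{(s_i-3t)^+,t\}$, $i\in J$, and let $F_J(x)=0$ for $x>|J|$. Then $F_J(r)=t$, and $F_J(x)=0$ for $x>|H|$, where $|H|\le|J|/2\le R$.

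We claim that for integers $K\ge1$ and $0<y\le t$,
\begin{equation}\label{pairs}
KL_{F_J}(K,y)\le\#\{(i,j):i\in J,\ j\le n,\ |i-j|\le4K,\ |S_i-S_j|>8y\}.
\end{equation}

\noindent\textbf{Case 1.} Let $K\le|J|/4$. The number $L_{F_J}(K,y)$ counts the integers $x\ge1$ with $F_J(x)-F_J(x+K)>y$. Each has $x\le|J|/2$, and gives $K$ pairs $(x,x')$ with $x+K\le x'<x+2K\le|J|$ and $F_J(x)-F_J(x')>y$. Truncation does not increase differences, so Lemma \ref{L2} gives \eqref{pairs}.

\noindent\textbf{Case 2.} Let $K>|J|/4$. Take any $j$ among the $4K$ consecutive integers ending at $\max J$. Then $s_j$ differs by more than $t$ either from all $s_i$, $i\in H$, or from all $s_i$, $i\in H'$. So the right side of \eqref{pairs} is at least $4K|H|$, while $L_{F_J}(K,y)\le|H|$.\smallskip

Take $K=2h$ and sum \eqref{pairs} over $N_r$ disjoint swings. By Lemma \ref{L1},
\[
\frac t8N_r\le\int\frac1{2h}\#\{(i,j):i,j\le n,\ |i-j|\le8h,\ |S_i-S_j|>8y\}\,w(dh,dy).
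\]
At most $16hn$ ordered pairs can contribute. Each does so with probability at most $8\Psi(h,y)$, as one sees by cutting the block into at most eight blocks of length at most $h$. Taking expectations proves the lemma.
\end{proof}

Since $M(1,n)>32t$ implies $N_1\ge1$, part (a) of Theorem \ref{T2} follows, after a shift by $m$. Part (b) rests on the following converse to Lemma \ref{L1}.

\begin{lem}\label{L4}
Let $r\le R$ be scales and $\rho>0$. Let $\Lambda$ be the set of scales in $[r,R]$, or the set of scales in $(0,R]$. Suppose that every weight with lags in $\Lambda$ that controls $[r,R]$ at level $t$ costs more than $\rho t$. Then there is a random profile $G$, equal to $\kappa t$ on $(0,r]$ and to $0$ on $[2R,\infty)$, such that
\[
EL_G(2k,y)\le C_0\Psi(k,y)/\rho\qquad\text{for all }k\in\Lambda,\ y>0.
\]
Here $\kappa=1/5120$ and $C_0=10240$.
\end{lem}

\begin{proof}
A \emph{piece} at scale $h\in[r,R]$ is a non-increasing function $\mu$ on the dyadic rationals of $[h,2h]$ with $\mu(2h)=0$ and \emph{size} $|\mu|=\mu(h)\le t$. These pieces form a compact metrizable space under pointwise convergence. Let $U(\mu;k,y)$ be the total length of the dyadic subintervals of $[h,2h]$ of length $\min(h,k)$ on which $\mu$ drops by more than $y$. By \eqref{phi}, for every weight $w$,
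\begin{equation}\label{bell}
\inf_{|\mu|=z}\int U(\mu;k,y)\,w(dk,dy)=\phi_h(z)+h\sum_{k>h}w_k(z).
\end{equation}
Put $t_i=2^{-i}t$, $i\ge0$. Call a box $(u,v,y)$ \emph{cheap} if $r\le u\le v\le R$, $y$ is one of the $t_i$, and $\Psi(v,y)\le\rho u$.

We claim that there are probability measures $\lambda_h$ on the pieces at scale $h$, $r\le h\le R$, such that
\begin{align}
\sum_h\int|\mu|\,d\lambda_h&\ge t/32,\label{P0}\\
\sum_h\int U(\mu;k,y)\,d\lambda_h&\le\Psi(k,y)/\rho&&(k\in\Lambda,\ 0<y\le t),\label{P1}\\
\sum_{u\le h\le v}\int|\mu|1\{|\mu|<y\}\,d\lambda_h&\le y&&((u,v,y)\text{ cheap}).\label{P2}
\end{align}
Steps 1 and 2 prove the claim, and Steps 3 and 4 build $G$ from it.\smallskip

\noindent\textbf{Step 1: duality.} Suppose that the claim fails. The families $\lambda=(\lambda_h)$ form a compact convex set. The left side $f_0(\lambda)$ of \eqref{P0} is continuous, and the left sides of \eqref{P1} and \eqref{P2} are lower semicontinuous. Hence finitely many of the latter constraints, say $f_j(\lambda)\le\gamma_j$, $1\le j\le N$, already exclude \eqref{P0}.

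Separate the point $(t/32,\gamma_1,\dots,\gamma_N)$ strictly from the closed convex set of all $x$ such that, for some $\lambda$, $x_0\le f_0(\lambda)$ and $x_j\ge f_j(\lambda)$ for $j\ge1$. We get $\theta_0,\dots,\theta_N\ge0$ with
\[
\sup_\lambda\Big\{\theta_0f_0(\lambda)-\sum_{j\ge1}\theta_jf_j(\lambda)\Big\}<\theta_0t/32-\sum_{j\ge1}\theta_j\gamma_j.
\]
Taking all pieces to be zero shows that $\theta_0>0$, so let $\theta_0=1$. The multipliers of \eqref{P1} form a weight $w$. Those of \eqref{P2} are numbers $\beta_B$, attached to a finite family $\mathcal B$ of cheap boxes $B=(u_B,v_B,y_B)$. We obtain
\begin{equation}\label{dual}
\sum_h\alpha_h+\frac1\rho\int\Psi\,dw+\sum_B\beta_By_B<\frac t{32},
\end{equation}
where
\[
\alpha_h=\sup_\mu\Big\{|\mu|-\int U(\mu;\cdot)\,dw-|\mu|\sum_{B:\,u_B\le h\le v_B,\ y_B>|\mu|}\beta_B\Big\}\ge0.
\]

Let $d_h$ be the largest $y$ such that the boxes with $u_B\le h\le v_B$ and $y_B\ge y$ have $\sum\beta_B\ge1/2$, and let $d_h=0$ if there is no such $y$. A piece at scale $h$ with $|\mu|\ge d_h$ then satisfies $|\mu|\le2\int U(\mu;\cdot)\,dw+2\alpha_h$. By \eqref{bell}, every weight that dominates $2w$ has
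\begin{equation}\label{eh}
e_h\le\max(d_h,2\alpha_h),\qquad r\le h\le R.
\end{equation}

\noindent\textbf{Step 2: choosing boxes.} Say that $B\in\mathcal B$ \emph{covers} $h$ if $u_B\le h\le v_B$ and $0<d_h\le y_B$. Choose $x_h\ge0$, for those $h$ with $d_h>0$, to maximize $\sum x_h$ subject to
\[
\sum_{h\text{ covered by }B}x_h\le y_B\qquad(B\in\mathcal B).
\]
Multiplying by $\beta_B$ and summing gives $\sum x_h\le2\sum\beta_By_B$. By maximality, every $h$ with $d_h>0$ is covered by a box whose constraint is an equality. Let $\mathcal B'$ be a minimal family of such boxes covering all these $h$.

By minimality, no scale lies in the intervals $[u_B,v_B]$ of three members of $\mathcal B'$ of equal height. Also, if $B\in\mathcal B'$, every member of height at most $y_B$ whose interval meets $[u_B,v_B]$ must contain $u_B$ or $v_B$. These members therefore have total height at most $4(y_B+y_B/2+\cdots)=8y_B$. Select a highest member, remove all members whose intervals meet its interval, and repeat. The selected boxes have disjoint intervals, so their heights sum to at most $\sum x_h$. Hence
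\[
\sum_{B\in\mathcal B'}y_B\le8\sum_hx_h\le16\sum_B\beta_By_B.
\]

Add to $2w$ the mass $y_B/u_B$ at $(v_B,y_B)$ for each $B\in\mathcal B'$. This makes $B$ available and costs at most $\rho y_B$. By \eqref{dual}, the boxes in $\mathcal B'$ and the boxes $(h,h,2\alpha_h)$ with $\alpha_h>0$ have total height at most $t/2$. By \eqref{eh}, the new weight controls $[r,R]$. Its cost is at most $\rho t/16+\rho t/2$, contrary to the hypothesis. This proves the claim.\smallskip

\noindent\textbf{Step 3: sampling the pieces.} Mixing with zero pieces, we may assume equality in \eqref{P0}. Let class $i\ge0$ consist of the pieces with $t_i\le|\mu|<2t_i$, and let $\pi_{h,i}$ be its $\lambda_h$-measure. Let $\eta$ be uniform on $[0,1]$. For each $i$, lay half-open intervals of lengths $\pi_{h,i}$ end to end in the order of $h$. If the interval belonging to $(h,i)$ meets $\eta+\mathbb Z$, draw a piece from $\lambda_h$ conditioned on class $i$.

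Such a draw occurs with probability $\pi_{h,i}$. The number of draws from class $i$ at scales in $[u,v]$ is always at most $1+\sum_{u\le h\le v}\pi_{h,i}$. Their total size is thus at most
\[
2t_i+2\sum_{u\le h\le v}\int_{\text{class }i}|\mu|\,d\lambda_h .
\]
Summing over all $i$ shows that the drawn pieces have total size at most $5t$. Summing over $t_i<y$ and using \eqref{P2} gives, for every cheap box $(u,v,y)$,
\begin{equation}\label{sure}
\sum\{|\mu|:\mu\text{ drawn at a scale in }[u,v],\ |\mu|<y\}\le4y.
\end{equation}

At each scale keep only the largest piece $\mu_h$, with $\mu_h=0$ if none was drawn. This retains at least a quarter of the total size. Extend $\mu_h$ to a profile that is constant on $(0,h]$ and zero on $[2h,\infty)$, using right limits at non-dyadic points. Put $F=\sum_h\mu_h$. Then $F\le5t$ and $EF(r)\ge t/128$, so
\begin{equation}\label{tall}
P\{F(r)\ge t/256\}\ge1/1280.
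\end{equation}

\noindent\textbf{Step 4: increments of $F$.} Fix $k\in\Lambda$ and $0<y<t$, and put $\theta=\Psi(k,y)/\rho$. Call $x>0$ bad in each of the following cases:
\begin{itemize}
\item $x\le2\theta$;
\item $x<2h$ for some $h<k$ with $|\mu_h|>y$;
\item a piece $\mu_h$ with $h\ge k$ drops by more than $y$ on $[ik,ik+k]$, for $i=\lfloor x/k\rfloor$ or $i=\lfloor x/k\rfloor+1$.
\end{itemize}
The bad set has measure at most $2\theta+2\sum_hU(\mu_h;k,y)$. By \eqref{P1} its expected measure is at most $4\theta$.

Suppose that $x$ is not bad. The scales $h\ge k$ contribute at most $2y$ to $F(x)-F(x+k)$. A scale $h<k$ contributes only if $h>x/2>\theta$, and then $|\mu_h|\le y$. If there are such scales in $[r,R]$, let $u$ be the smallest, and choose $t_i\in(y,2y]$. The box $(u,k,t_i)$ is cheap, so by \eqref{sure} these scales contribute at most $8y$. Therefore
\[
EL_F(k,10y)\le4\Psi(k,y)/\rho.
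\]
This also holds for $y\ge t$, because $F\le5t$.

Let $G$ be $\min(F,t/256)/20$, conditioned on the event in \eqref{tall}. Since $L_G(2k,y)\le L_F(2k,20y)\le2L_F(k,10y)$, it has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
We may assume $\Theta=\Theta(n,t)>0$. Let $\Lambda$ be the set of scales in $[1,n]$ and $R$ the largest of them. Apply Lemma \ref{L4} with $r=1$ and $\rho=\Theta/(2n)$. For an integer $l\ge1$, let $k$ be the largest element of $\Lambda$ with $k\le l$. Then $L_G(l,y)\le L_G(2k,y)$, because either $l<2k$, or $k=R$ and $G$ vanishes on $[2k,\infty)$.

Take $G$, $V$ and $\chi$ independent, with $V$ uniform on $[0,6n]$ and $\chi$ Bernoulli with parameter $p=\min\{1,\Theta/(2C_0)\}$. Set
\[
\xi_i=\chi\,G(\mathrm{dist}(i-V,6n\mathbb Z)),\qquad X_i=\xi_i-\xi_{i-1}.
\]
This sequence is bounded, strictly stationary and centered. The distances at $i$ and $i+l$ are uniform on $[0,3n]$ and differ by at most $l$. Hence
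\[
P\{|\xi_{i+l}-\xi_i|>y\}\le\frac{2p}{3n}EL_G(l,y)\le\Psi(l,y).
\]
If $\chi=1$, both $\kappa t$ and $0$ occur among $\xi_0,\dots,\xi_{6n}$. Then $M(jn+1,jn+n)\ge\kappa t/12$ for some $0\le j\le5$. By stationarity, $P\{M(1,n)\ge\kappa t/12\}\ge p/6$.
\end{proof}

\section{Proofs of Theorems \ref{T3} and \ref{T4}}

\begin{proof}[Proof of Theorem \ref{T3}]
The function $I$ is non-increasing in $n$, and
\begin{equation}\label{scale}
I(n,\delta t)\ge\delta^2I(n,t)\qquad(0<\delta\le1).
\end{equation}
If \eqref{maxbern} holds, Theorem \ref{T2}(b) gives $c_0\min\{1,\Theta_{A,a}(n,t)\}\le Ce^{-cc_0^2I(n,t)}$, and \eqref{crit} follows.

Conversely, assume \eqref{crit} and fix $0<c<a$. Choose $0<\delta<1$ with $\eta=a(1-\delta)^2-c>0$. We may take $m=0$. Write $I=I(n,t)$ and $\Omega_0=\{M(1,n)>t\}$, and suppose that $P(\Omega_0)>e^{-cI}$. Put
\[
T_i=(|S_{\min(i,n)}|-(1-\delta)t)^+.
\]
By \eqref{bern} and \eqref{scale}, $P\{T_i>0\mid\Omega_0\}\le Ae^{-\eta I}$. Also, $|T_{i+k}-T_i|$ is at most the modulus of a block sum of length at most $k$. Thus
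\[
P\{|T_{i+k}-T_i|>y\mid\Omega_0\}\le\min\{2Ae^{-\eta I},Ae^{cI-aI(k,y)}\}\le2Ae^{-a'I(k,y)},
\]
where $a'=a\eta/(c+\eta)$. The last step takes the geometric mean with exponents $c/(c+\eta)$ and $\eta/(c+\eta)$.

Given $\Omega_0$, the increments of $T$ therefore satisfy \eqref{bern} with constants $2A$ and $a'$, while $T_0=0$ and $\max_{i\le n}T_i>\delta t$. Theorem \ref{T2}(a) gives $\Theta_{2A,a'}(n,\delta t/32)\ge1/512$. By \eqref{crit} and \eqref{scale}, this forces $I\le L$, where $L$ does not depend on $n$, $t$ or the sequence. So \eqref{maxbern} holds with $C=e^{cL}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Sufficiency.} By (i) and monotonicity, $\Psi(h,y)\to0$ as $h\downarrow0$, and $\liminf_j2^j\Psi(2^{-j},y)=0$.

Fix $t>0$ and a finite set $T\subset[0,1]$ of dyadic rationals containing $0$ and $1$. Let $N(T)$ be the largest number of disjoint closed intervals with endpoints in $T$ over which $\xi$ changes by more than $34t$. Choose a scale $r$ with $2r$ smaller than all gaps of $T$, and a weight as in (ii). Let $n$ be a power of two such that $1/n$ is below $r$ and all lags of the weight, and $nT\subset\mathbb Z$. Multiplying scales by $n$ and dividing masses by $n$ preserves control. So Lemma \ref{L3}, applied to $S_i=\xi(i/n)-\xi(0)$, gives $EN_{rn}\le512C_t/t$.

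For $s\in T$, consider the $2rn$ nearest grid points on one side of $s$ within $[0,1]$. By Markov's inequality, the probability that $\xi$ differs from $\xi(s)$ by more than $t$ at more than half of them is at most $2\Psi(2r,t)$. If this happens for no $s$ and no side, then $N(T)\le N_{rn}$. Hence
\[
EN(T)\le512C_t/t+4|T|^2\Psi(2r,t).
\]
Let $r\downarrow0$, and then let $T$ increase to all dyadic rationals. Since $t$ is arbitrary, almost surely $\xi$ has finite one-sided limits along the dyadic rationals at every point.

Suppose that at some point these limits, together with the value of $\xi$ if the point is dyadic, do not all agree. Then for some rational $y>0$ and all large $j$, $\xi$ changes by more than $y$ over a dyadic interval of length $2^{-j}$. For fixed $y$ this has probability at most $\liminf_j2^j\Psi(2^{-j},y)=0$. So $\xi$ extends continuously from the dyadic rationals. By stochastic continuity the extension is a version.\smallskip

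\emph{Necessity.} Here and in Section 4, unless stated otherwise, $V$ is uniform on $[0,1]$ and $\chi_p$ is an independent Bernoulli variable with parameter $p$. If (i) fails, there are $y_0>0$ and $0<p\le1$ with $\Psi(h,y_0)\ge ph$ for all $h\le1$. Then $\xi(s)=y_0\chi_p1\{s\ge V\}$ obeys the bound and has no continuous version.

Suppose that (ii) fails at level $t$. Apply Lemma \ref{L4} with $R=1$, all scales in $(0,1]$ as lags, $\rho=2^{m+3}C_0$ and $r=r_m$ small enough. This gives random profiles $G_m$, $m\ge1$. Take them independent, with independent copies $V_m$ of $V$, and put
\[
\xi(s)=\sup_mG_m(|s-V_m|),\qquad G_m(0)=\kappa t.
\]
Then
\[
P\{|\xi(s+h)-\xi(s)|>y\}\le\sum_m4EL_{G_m}(h,y)\le\Psi(h,y).
\]
The $V_m$ are almost surely dense, and $\xi=\kappa t$ near each of them. A continuous version would therefore be identically $\kappa t$. But $P\{\xi(0)>\kappa t/2\}\le\sum_mEL_{G_m}(2,\kappa t/2)\le1/8$.
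\end{proof}

\section{Applications}

We use three consequences of the definitions.
\begin{itemize}
\item[(R1)] Adding mass to a weight does not increase any $e_h$ and keeps boxes available.
\item[(R2)] Let $0<x\le k$ and $w_k(z)\ge z/x$ for $y<z\le t$. Then $e_h\le y$ for $x\le h\le k$. Moreover $\phi_k(z)\ge z-y$, so by \eqref{phi} $e_h\le hy/k$ for $h\ge k$.
\item[(R3)] The mass $t/\delta$ at $(1,t/4)$ handles all scales in $[\delta,1]$ with one box of height $t/4$. To verify (ii) it is thus enough, for some $\delta=\delta(t)>0$, to handle $[r,\delta]$ with total height at most $t/4$ and cost bounded in $r$.
\end{itemize}

\noindent\textbf{Application 1.} \emph{In Example 1, let $b_n>0$ be non-decreasing and $b_n/n$ non-increasing. The conclusion of Theorem \ref{T1} holds if and only if}
\begin{equation}\label{bn}
B_n:=\sum_{j=1}^nb_j/j=O(\sqrt n+b_n).
\end{equation}

\begin{proof}
Assume \eqref{bn}. Let $R$ be the largest scale not exceeding $n$, and put $k_i=\max(1,2^{1-2^i}R)$. We use the indices from $0$ to the first $i$ with $k_{i+1}=1$. For $L\ge1$ set $y_i=\sqrt{L2^ik_i}+L2^ib_{k_i}$. Then $I(k_i,y_i)\ge L2^i$ and $n/k_{i+1}\le4^{2^i}$. For $i\ge1$ we have $\sum_{k_i\le j<k_{i-1}}b_j/j\ge2^{i-1}b_{k_i}\log2$, so $\sum y_i=O(L(\sqrt n+b_n))$.

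Hence $t\ge2\sum y_i$ once $I(n,t)$ is large enough in terms of $L$. By (R2), the masses $t/k_{i+1}$ at $(k_i,y_i)$ then control $[1,n]$. So $\Theta_{A,a}(n,t)\le A\sum_i(4e^{-aL})^{2^i}$, and Theorem \ref{T3} applies.

Conversely, let $F(x)=\sum_{x<j\le n}b_j/j$, let $V$ be uniform on $\{1,\dots,n\}$, and put $S_i=F(|i-V|)-F(V)$. Since $b_j/j\le b_h/\min(j,h)$,
\[
F(x)-F(x+h)\le b_h\big(2+\log(n/(x+1))\big)\qquad(x=0,\dots,n-1).
\]
Thus $P\{|S_{i+h}-S_i|>y\}\le4e^{2-y/b_h}$, which gives \eqref{bern} with $A=4e^2$ and $a=1$. When $V\ge n/2$ we have $M(1,n)\ge B_n-b_n$. So \eqref{maxbern} implies \eqref{bn}.
\end{proof}

\noindent\textbf{Application 2.} \emph{In Example 2, let $\sigma>0$ and $0<q\le1$ be non-decreasing on $(0,1]$, with $\sigma(h)/h$ non-increasing. Write $\sigma_j=\sigma(2^{-j})$ and $q_j=q(2^{-j})$. Define $x_0=1$ and $x_{i+1}=\min\{x_i/2,q(x_i)\}$. Every process satisfying \eqref{KS} has a continuous version if and only if}
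\begin{equation}\label{exactKS}
\liminf_{h\downarrow0}\frac{q(h)}h=0,\qquad\sum_j2^j\sigma_j(q_j-q_{j+1})<\infty,\qquad\sum_i\sigma(x_i)<\infty.
\end{equation}

For instance, if $\sum\sigma_j<\infty$, then $q(h)=o(h)$ already suffices. If $q(h)=h^2$, the exact condition is $\sum_i\sigma(2^{-2^i})<\infty$.

\begin{proof}
Here $\Psi(h,y)$ equals $1$ for $y<\sigma(h)$ and $q(h)$ otherwise. Put $s_j=2^j\sigma_j$, so that $s_j\le s_{j+1}\le2s_j$.

Assume \eqref{exactKS}. Then $\sigma(0+)=q(0+)=0$ and (i) holds. Summation by parts gives $\sum q_j(s_{j+1}-s_j)<\infty$. Given $t$, choose $\delta=x_{i_0}$ with $\sum_{i\ge i_0}\sigma(x_i)\le t/4$. Given $r\le\delta$, choose $j^*$ with $q_{j^*}\le2^{-j^*}\le r$. Put mass $2^{j^*}t$ at $(2^{-j^*},\sigma_{j^*})$, and mass $s_{j+1}-s_j$ at $(2^{-j},\sigma_j)$ for $2^{-j^*}<2^{-j}\le\delta$. The cost is bounded in $r$.

We have $\phi_{2^{-j}}(z)\ge z-\sigma_j$ by downward induction from $j^*$, since for $z>\sigma_j$
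\[
\phi_{2^{-j}}(z)\ge(2\sigma_{j+1}-\sigma_j)+(z-2\sigma_{j+1}).
\]
So $e_h\le\sigma(h)$ on $[r,\delta]$. For each $i\ge i_0$ with $x_i\ge r$, use the box $(u,v,\sigma(x_i))$, where $u$ and $v$ are the extreme scales in $(x_{i+1},x_i]$. If $u<v$, then $q(x_i)=x_{i+1}<u$, so making the box available costs at most $\sigma(x_i)$. By (R3), condition (ii) holds.

Conversely, the first condition in \eqref{exactKS} follows from (i). Suppose that the second fails, so that $s_j\to\infty$. Let $F_j(x)=\min\{1,(2-s_jx/2)^+\}$. Then $L_{F_j}(2h,y)\le4/s_j$, and it vanishes when $h\le2^{-j}$ and $y\ge\sigma(h)$. Hence
\[
\sum_j(q_j-q_{j+1})s_jL_{F_j}(2h,y)\le4\Psi(h,y).
\]
By Lemma \ref{L1}, a weight controlling $[r,1]$ at level $1$ costs at least $\frac1{32}\sum(q_j-q_{j+1})s_j$, summed over $2\le s_j\le2/r$. This is unbounded in $r$, so (ii) fails.

Suppose that the third condition fails. Let $F$ be the continuous profile that vanishes on $[1,\infty)$ and has slope $-\sigma(x_i)/x_i$ on $[x_{i+1},x_i]$. It is unbounded. If $x_{i+1}<h\le x_i$ and $x\ge x_{i+2}$, then
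\[
F(x)-F(x+h)\le\sigma(x_{i+1})+h\sigma(x_i)/x_i\le2\sigma(h).
\]
Since $x_{i+2}\le q(h)$, the process $\chi_{1/4}F(|s-V|)/2$ satisfies \eqref{KS}. With probability $1/4$ it is unbounded on the rationals.
\end{proof}

\noindent\textbf{Application 3.} \emph{Suppose that a monotone tail bound satisfies, for some $D\ge2$,
\begin{equation}\label{light}
\Psi(h,Dy)\le\Psi(h,y)/(2D)\qquad\text{whenever }\Psi(h,y)\le1/D.
\end{equation}
Then $\Psi$ forces continuity if and only if there are summable sequences $h_i\in(0,1]$ and $y_i>0$ with}
\begin{equation}\label{chain}
\Psi(h_i,y_i)\le\sum_{j>i}h_j\qquad\text{for all }i\ge1.
\end{equation}

Condition \eqref{light} holds for $\min\{1,v(h)y^{-p}\}$ with $p>1$. It also holds for the Bernstein-type bounds $\min\{1,A\exp(-y^2/(v(h)+b(h)y^\gamma))\}$ with $0\le\gamma<2$. In both cases $v$ and $b$ may be any positive non-decreasing functions.

\begin{proof}
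Assume \eqref{chain}, fix $t$, and put $x_i=\sum_{j\ge i}h_j$. Dropping initial terms, we may assume $x_1\le1/D$ and $\sum y_i\le t/16$. Then
\[
\Psi(h_i,D^ly_i)\le(2D)^{-l}x_{i+1}\qquad(l\ge0).
\]
In particular $\Psi(h_i,y)\le Dx_{i+1}y_i/y$ for $y\ge y_i$. Since $\sum h_i/x_{i+1}\ge\sum\log(x_i/x_{i+1})=\infty$ and $\sum y_i<\infty$, we have $\liminf x_{i+1}y_i/h_i=0$. This gives (i).

Let $k_i$ be the largest scale not exceeding $h_i$. For $0<x\le k_i$, let $w^{i,x}$ put mass $D^{l+1}y_i/x$ at each point $(k_i,D^ly_i)$ with $l\ge0$ and $D^ly_i\le t$. It satisfies (R2) with $y=y_i$, and costs at most $2Dy_ix_{i+1}/x$.

Call the step $[x_{i+1},x_i]$ long if $h_i\ge x_{i+1}$, and short otherwise. For a long step use $w^{i,x_{i+1}/2}$, at cost at most $4Dy_i$. Since $x_i<4k_i$, it handles all scales in $[x_{i+1}/2,x_i]$, by a box of height $y_i$ ending at $k_i$ and the box $(2k_i,2k_i,2y_i)$.

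For any remaining scale $h\le x_1/2$, only short steps meet $[h,2h]$. Let $\eta_h$ be the sum of their $y_i$. One of them has $y_i/h_i\le\eta_h/h$, and for it $k_i\le h$ and $x_{i+1}\le2h$. So $w^{i,k_i}$ gives $e_h\le2\eta_h$ at cost at most $8D\eta_h$. Each short step meets at most two intervals $[h,2h]$. Altogether the height is at most $4\sum y_i\le t/4$ and the cost at most $16D\sum y_i$. Only finitely many of these weights are needed for $[r,x_1/2]$, so (R3) gives (ii).

Conversely, let $\Psi$ force continuity. For $0<x<x'\le1$, let $d(x,x')$ be the infimum of $\sum y_i$ over finite chains $x'=z_1>\dots>z_{N+1}=x$ with $\Psi(z_i-z_{i+1},y_i)\le z_{i+1}$. It is subadditive and increases with the interval $[x,x']$, so it extends to a pseudometric with values in $[0,\infty]$. If $\sup_{x<x'}d(x,x')\to0$ as $x'\downarrow0$, concatenating chains gives \eqref{chain}.

Otherwise there are $\varepsilon>0$ and $v_m\downarrow0$ with $d(v_{m+1},v_m)\ge\varepsilon$. The function
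\[
f(x)=\min\{\varepsilon,\inf_md(x,v_{2m})\}
\]
has no limit at $0$. If $x<x'$ and $|f(x)-f(x')|>y$, then $x<\Psi(x'-x,y)$. Hence $f$ is continuous on $(0,1]$ by (i), and the process $\chi_{1/4}f(|s-V|)$ obeys the bound $\Psi$. It has no continuous version, which is a contradiction.
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{T2}(a) and the sufficiency part of Theorem \ref{T3} also hold for variables in a separable Banach space. Apply them to the real variables $\|S(m+1,m+i)\|-\|S(m+1,m+i-1)\|$, $i\ge1$, reading an empty sum as $0$.

\end{document}
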